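# Learning a Population of Coins with the Fewest Tosses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coins are drawn from an unknown distribution of biases, and a learner may toss any coin it has drawn as often as it likes. We determine, up to universal constants, the total number of tosses needed to learn the distribution to within $\epsilon$ in the 1-Wasserstein distance. For arbitrary distributions the answer is $\Theta(\epsilon^{-3})$, whereas tossing all coins equally often, as in earlier work, takes $\epsilon^{-4+o(1)}$. For mixtures of $k\le1/\epsilon$ coins, with no assumption on separation or weights, the answer is $\Theta\big(\frac{k}{\epsilon^2}\min\{k,\log\frac{4}{k\epsilon}\}\big)$. The upper bound comes from repeatedly thinning a weighted set of coins, and the lower bound holds against all adaptive algorithms. We also show that adaptivity is necessary to attain the rate for every fixed $k\ge3$.

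## 1 Introduction

A classical problem in statistics and learning theory is to estimate how a parameter varies across a population when each individual can only be measured with noise (Lord, 1965). In its basic form, each individual is a coin whose bias is drawn from an unknown distribution $G$, and the goal is to recover $G$ in Wasserstein distance. This has been studied (i) when $G$ has $k$ atoms, which is the one-dimensional core of topic modeling (Rabani et al., 2014), and (ii) when $G$ is arbitrary (Li et al., 2015; Tian et al., 2017; Vinayak et al., 2019). These works toss every coin the same number of times.

Often, however, the experimenter chooses how many times to measure each individual and pays for the total. When evaluating a language model, for example, each question is a coin whose bias is the probability that a sampled answer is correct, and the cost is the number of answers generated. Many coins are needed to represent the population, and many tosses are needed to locate any one coin. This raises the question of how many tosses are needed altogether.

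We answer this question for all $k$ and $\epsilon$. We use the language of infinite-arm bandits, in which coins are *arms*, tosses are *pulls*, and $G$ is the *reservoir*.

### 1.1 Related Work

**Equal allocation.** With $n$ arms pulled $t$ times each, the distribution of the empirical means has error $O(n^{-1/2}+t^{-1/2})$, which gives $O(\epsilon^{-4})$ pulls. Tian et al. (2017) attain error $O(1/t)$ when $n$ is exponential in $t$. Vinayak et al. (2019) show that maximum likelihood attains the optimal error $\Theta(\max\{1/t,1/\sqrt{t\log n}\})$ for $t$ up to a small power of $n$. For $k$ atoms, $t=2k-1$ suffices, but the number of arms is then exponential in $k$ (Rabani et al., 2014). A similar phenomenon occurs for other finite mixtures (Heinrich and Kahn, 2018). Theorem 7 shows that every equal-allocation method is polynomially suboptimal, both for arbitrary $G$ and for each fixed $k\ge2$.

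**Adaptive allocation.** Most work on infinite-arm bandits concerns finding or playing good arms (Berry et al., 1997; Gong and Sellke, 2023). The closest works to ours estimate or compare scalar features of reservoirs. Wang et al. (2022) treat the mean, median, maximum and trimmed mean. Lee and Valiant (2021) show that estimating the fraction $\rho$ of positively biased coins to within $\eta$, given a bias gap $\Delta$, takes $\Theta(\rho/(\eta^2\Delta^2))$ tosses. Lau et al. (2023) prove a product lower bound of the same kind for comparing quantiles of reservoirs, by tracking a mixture likelihood ratio for each arm. Our lower bound uses this perturbation of mixture weights and this per-arm ratio. The additional difficulty is to show that the costs of many such problems, nested at different scales, add up. We are not aware of an earlier determination of the adaptive cost of learning all of $G$.

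**Multilevel and multiphase sampling.** Taking many coarse measurements and few fine ones is the principle of two-phase sampling (Neyman, 1938) and multilevel Monte Carlo (Giles, 2008; Giles et al., 2015). Ordinary multilevel telescoping would also give our upper bound for arbitrary $G$. For finite $k$, it incurs variance around every atom at every level, which costs logarithmic factors. We instead resample within cells, as in weighted ensemble simulation (Huber and Kim, 1996), and use a martingale variance decomposition as in Aristoff (2018).

## 2 Problem Setup and Contributions

**Arms and pulls.** The reservoir $G$ is an unknown distribution on $[0,1]$. The algorithm may request a new arm, whose hidden mean is drawn independently from $G$. It may also pull any arm requested so far, which returns an independent Bernoulli reward with that mean. Only pulls are counted.

**Goal.** Writing $F_G$ for the CDF of $G$, the algorithm must output a distribution $\widehat G$ such that, with probability at least $2/3$,
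$$W_1(\widehat G,G)=\int_0^1|F_{\widehat G}(x)-F_G(x)|\,dx\le\epsilon .$$
Let $T^*(k,\epsilon)$ be the smallest budget of pulls with which this is possible for every $G$ having at most $k$ atoms. The value $k=\infty$ means that $G$ is unrestricted. Define
$$H(k,\epsilon)=\frac{\kappa}{\epsilon^2}\min\Big\{\kappa,\ \log\frac{4}{\kappa\epsilon}\Big\},\qquad \kappa=\min\{k,\lceil1/\epsilon\rceil\}. \tag{1}$$

**Notation.** We set $h_\ell=2^{-\ell}$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants, and a subscript $k$ allows the constant to depend on $k$. We call $G$ *$(k,h)$-covered* if its support lies in a union of $k$ intervals of length $h$. A reservoir with at most $k$ atoms is $(\kappa,\epsilon)$-covered, including when $k=\infty$.

**Summary of contributions.**

- We prove that $T^*(k,\epsilon)=\Theta(H(k,\epsilon))$ for all $k$ and all $\epsilon$ below a universal constant (Theorems 4 and 6). In particular, $T^*(\infty,\epsilon)=\Theta(\epsilon^{-3})$.
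- The upper bound follows from an instance-dependent guarantee that holds for every reservoir and for sub-Gaussian rewards (Theorem 1).
- For fixed $k\ge3$, the optimal cost is $\Theta(\epsilon^{-2})$, whereas non-adaptive algorithms need $\Omega(\epsilon^{-2}\log\frac1\epsilon)$ pulls and equal allocation needs $\Omega(\epsilon^{-4+2/(2k-1)})$ (Theorem 7).
- For fixed $k$, Gaussian mixtures in $\mathbb R^d$ can be learned from $\Theta(d/\epsilon^2)$ pulls without any separation (Corollary 5).

## 3 Algorithm and Upper Bound

Our upper bounds only need the following condition, which Bernoulli rewards satisfy.

**Assumption 1.** The rewards of an arm with mean $\mu\in[0,1]$ are i.i.d. and satisfy $\mathbb E e^{\lambda(X-\mu)}\le e^{\lambda^2/8}$ for all $\lambda\in\mathbb R$.

Empirical means are always clipped to $[0,1]$, which can only reduce their error.

### 3.1 Description of the Algorithm

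The algorithm maintains a set of *particles*, each consisting of an arm and a weight. Several particles may share an arm. In each round, the particles are measured more precisely than before, grouped into cells, and replaced by a random sample from each cell.

> **Algorithm 1 (Stratified Thinning).** Input: a depth $L$ and a schedule $n_0,\dots,n_L\ge1$.
>
> Request $\lceil n_0\rceil$ arms, and make each one a particle of weight $1/\lceil n_0\rceil$. For $\ell=0,\dots,L$:
>
> 1. For each particle $i$, with weight $w_i$, pull its arm $4^\ell$ times. Let $y_i$ be the mean of these rewards, and put the particle in cell $z_i=\lfloor y_i/h_\ell\rfloor$.
> 2. If $\ell=L$, return $\widehat G=\sum_iw_i\delta_{y_i}$.
> 3. For each occupied cell $z$, compute
> $$V_z=\sum_{i:\,z_i=z}w_i,\qquad r_z=\Big\lceil n_{\ell+1}\sum_i\frac{w_i}{1+(z-z_i)^2}\Big\rceil .$$
> 4. Replace the particles of each occupied cell $z$ by $r_z$ independent draws from among them, with probabilities proportional to their weights. Give each new particle the weight $V_z/r_z$.

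Two features of this rule matter. First, resampling a cell causes no error if its arms all have the same true mean, so an isolated atom contributes almost no variance. Second, the sum defining $r_z$ runs over *all* particles. Cells on the outskirts of a heavy atom are therefore oversampled, and these are the cells in which it can be confused with a light neighbor.

### 3.2 An Instance-Dependent Guarantee

The error at a point $x$ is governed by how much mass lies nearby on *both* sides of $x$. Define
$$m_G(x,h)=\min\big\{G([x-h,x]),\ G((x,x+h])\big\},\qquad A_G(h)=\int_0^1\sqrt{m_G(x,h)}\,dx. \tag{2}$$

**Theorem 1.** *Suppose that Assumption 1 holds and that $n_\ell\le8n_{\ell+1}$ for all $\ell<L$. For every $G$, Algorithm 1 satisfies*
$$\mathbb E\,W_1(\widehat G,G)\lesssim h_L+\sum_{\ell=0}^L\frac{A_G(h_\ell)}{\sqrt{n_\ell}} .$$
*If $G$ is $(k,h_L)$-covered, the expected number of pulls is $O\big(\sum_{\ell=0}^L4^\ell(n_\ell+k)\big)$.*

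The proof is in Appendix A.

### 3.3 Choosing the Schedule

Let $G$ be $(k,h_L)$-covered. We concentrate the budget near a finite set $\Lambda$ of nonnegative integers with $L\in\Lambda$, by setting
$$\beta_\ell=\max_{\lambda\in\Lambda}2^{-|\ell-\lambda|/2},\qquad n_\ell=k\,4^{L-\ell}\beta_\ell . \tag{3}$$
Then $n_\ell\ge1$, $n_\ell\le8n_{\ell+1}$ and $\sum_\ell\beta_\ell\lesssim|\Lambda|$. Theorem 1 therefore gives
$$\mathbb E[\text{pulls}]\lesssim k|\Lambda|4^L,\qquad \mathbb E\,W_1(\widehat G,G)\lesssim h_L\Big(1+\frac1{\sqrt k}\sum_{\ell=0}^L\frac{A_G(h_\ell)}{h_\ell\sqrt{\beta_\ell}}\Big). \tag{4}$$

The next lemma bounds the sum in (4) independently of the number of levels. For a finite set $S\subset[0,1]$, let $\Lambda(S)$ be the set of integers $\lambda\ge0$ such that two points of $S$ are at a distance in $(h_\lambda/2,h_\lambda]$.

**Lemma 2.** *Let $S\subset[0,1]$ be finite and nonempty.*

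*(a) We have $|\Lambda(S)|\le8|S|$.*

*(b) Let $G$ be $(k,h_L)$-covered, let $\omega=\int\operatorname{dist}(\mu,S)\,G(d\mu)$, and let $I\subseteq\{0,\dots,L\}$. If $\beta_\ell\ge2^{-|\ell-\lambda|/2}$ for all $\ell\in I$ and $\lambda\in\Lambda(S)\cup\{L\}$, then*
$$\sum_{\ell\in I}\frac{A_G(h_\ell)}{h_\ell\sqrt{\beta_\ell}}\lesssim\sqrt{|S|}+\sqrt{k\omega/h_L}.$$

Without information about the locations of the atoms, we take $\Lambda$ to consist of all levels from $\lceil\log_2k\rceil$ to $L$. This gives the logarithmic term in (1).

### 3.4 Further Improvement via a Pilot Step

By Lemma 2(a), only $O(k)$ scales separate $k$ atoms. When $k$ is small, it pays to find these scales first. This only requires the approximate locations of the atoms, which are cheaper to learn than their weights.

**Lemma 3.** *Suppose that Assumption 1 holds and $G$ is $(k,h_L)$-covered. Using $O(k\log(2k)4^L)$ pulls, one can find a set $S\subset[0,1]$ with $1\le|S|\le4k$ such that $\int\operatorname{dist}(\mu,S)\,G(d\mu)\lesssim h_L$ with probability at least $0.98$.*

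Taking the cheaper of the two schedules gives our main upper bound.

**Theorem 4 (Upper Bound).** *Let $\epsilon\in(0,1)$ and $k\le\lceil1/\epsilon\rceil$. Under Assumption 1, there is an algorithm that always uses $O(H(k,\epsilon))$ pulls and satisfies $W_1(\widehat G,G)\le\epsilon$ with probability at least $2/3$ for every $(k,\epsilon)$-covered $G$. Consequently, $T^*(k,\epsilon)\lesssim H(k,\epsilon)$ for all $k\in\mathbb N\cup\{\infty\}$.*

**Corollary 5.** *Suppose that $G$ has at most $k$ atoms, all in the unit ball of $\mathbb R^d$, and that pulling an arm with mean $\mu$ returns a sample of $N(\mu,I_d)$. For $\epsilon$ below a universal constant, $\Theta_k(d/\epsilon^2)$ pulls are necessary and sufficient to learn $G$ to within $\epsilon$ in Euclidean $W_1$.*

With one pull per arm, the corresponding cost is $\Theta_k(d\epsilon^{-4}+\epsilon^{-(4k-2)})$ for $k\ge2$ (Doss et al., 2023). Lemmas 2 and 3, Theorem 4 and Corollary 5 are proved in Appendix B.

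## 4 Lower Bounds

In this section the rewards are Bernoulli, and $\epsilon_0>0$ is a small universal constant.

**Theorem 6 (Lower Bound).** *For all $k\in\mathbb N\cup\{\infty\}$ and $\epsilon\le\epsilon_0$, we have $T^*(k,\epsilon)\gtrsim H(k,\epsilon)$.*

The hard instances consist of $q$ well-separated blocks, each built as follows:

- Half of the block's mass sits on a single *base* atom.
- The rest is divided among $J$ *gadgets*, at geometrically decreasing distances $\Delta_j$ from the base. Each gadget hides one sign by perturbing the weights of three atoms by a relative amount $\eta_j\approx\epsilon/\Delta_j$, without changing their mean.

Informally, learning one sign requires $1/\eta_j^2$ arms from its gadget, each pulled $1/\Delta_j^2$ times. Base arms are $J$ times as common, and they cannot be screened out with fewer pulls. Each of the $qJ$ signs thus costs about $J/\epsilon^2$ pulls. The main step of the proof, given in Appendix C, shows that no stopping rule can make the same pulls count at many scales.

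Our last result concerns restricted algorithms. An algorithm is *non-adaptive* if it fixes the number of pulls of every arm, possibly at random, before seeing any reward.

**Theorem 7 (Restricted Allocations).** *Consider an algorithm that learns every reservoir with at most $k$ atoms to within $\epsilon$, with probability at least $2/3$.*

*(a) If it is non-adaptive, $k\ge3$ and $\epsilon\le\epsilon_0$, then its budget is $\Omega\big(\frac{\kappa}{\epsilon^2}\log\frac4{\kappa\epsilon}\big)$.*

*(b) If it pulls $n$ arms $t$ times each, $2\le k<\infty$ and $\epsilon\le\epsilon_0/k$, then $nt\gtrsim_k\epsilon^{-4+2/(2k-1)}$.*

The proof is in Appendix D. Since (b) holds for every fixed $k$, equal allocation needs $\epsilon^{-4+o(1)}$ pulls for unrestricted reservoirs.

## 5 Conclusion

We have determined the number of tosses needed to learn a population of coins, up to universal constants, for every number of atoms and every sufficiently small error. Unequal allocation gives a polynomial saving over equal allocation, and for a fixed number of atoms, adaptivity brings the cost down to the order needed for a single coin. Our results are stated for constant confidence and take $k$ as an input. The optimal dependence on the confidence level, and the sharp dependence on $k$ in higher dimensions, remain open.

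## Appendix A. Proof of Theorem 1 (Instance-Dependent Guarantee)

Let $\mu_i$ be the true mean of particle $i$. Let $G_\ell=\sum_iw_i\delta_{\mu_i}$ be the weighted distribution of true means at the start of round $\ell$, and let $F_\ell$ be its CDF. Let $\mathcal F_\ell$ contain the history up to that time, together with the reward distributions of the requested arms.

Resampling preserves the weighted measure of each cell in expectation, so $(G_\ell)$ is a martingale with $\mathbb EG_\ell=G$. By Assumption 1, the normalized errors $\xi_i=|y_i-\mu_i|/h_\ell$ in round $\ell$ satisfy
$$\mathbb P(\xi_i\ge u\mid\mathcal F_\ell)\le2e^{-2u^2}. \tag{5}$$

### A.1 Accuracy

**Variance of one round.** Fix $x\in[0,1]$ and $\ell<L$. Let $V_z^-$ and $V_z^+$ be the weights in cell $z$ of the particles with $\mu_i\le x$ and $\mu_i>x$, respectively. Given $\mathcal F_\ell$ and the cells, $F_{\ell+1}(x)$ has mean $F_\ell(x)$ and variance
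$$\sum_z\frac{V_z^-V_z^+}{r_z}=\sum_{i,j:\ \mu_i\le x<\mu_j}w_iw_j\,\frac{\mathbf 1\{z_i=z_j\}}{r_{z_i}}. \tag{6}$$

Fix a pair $(i,j)$ in this sum. Let $s\in\{0,\dots,\ell\}$ be the smallest value with $\mu_j-\mu_i\le h_{\ell-s}$, and put $B_s=[x-h_{\ell-s},x+h_{\ell-s}]$. Restricting the sum in the definition of $r_{z_i}$ to particles with means in $B_s$, and applying Cauchy–Schwarz, gives
$$\frac1{r_{z_i}}\le\frac{\sum_{p:\,\mu_p\in B_s}w_p\big(1+(z_i-z_p)^2\big)}{n_{\ell+1}\,G_\ell(B_s)^2}.$$

For each such $p$ we have $|z_i-z_p|\le2^{s+1}+\xi_i+\xi_p+1$. By (5), the conditional second moment of $1+(z_i-z_p)^2$ is therefore $O(16^s)$.

If $s\ge1$, the event $z_i=z_j$ forces $\xi_i+\xi_j>2^{s-1}-1$. Hence, for all $s\ge0$, this event has conditional probability $O(e^{-2c4^s})$ for a universal $c>0$. A second application of Cauchy–Schwarz yields
$$\mathbb E\Big[\frac{\mathbf 1\{z_i=z_j\}}{r_{z_i}}\,\Big|\,\mathcal F_\ell\Big]\lesssim\frac{4^se^{-c4^s}}{n_{\ell+1}\,G_\ell(B_s)} .$$

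Summed over the pairs with a given $s$, the products $w_iw_j$ total at most
$$G_\ell([x-h_{\ell-s},x])\;G_\ell((x,x+h_{\ell-s}])\le G_\ell(B_s)\,m_{G_\ell}(x,h_{\ell-s}).$$
Since $m_G(x,h)$ is a minimum of two linear functions of $G$, we have $\mathbb E\,m_{G_\ell}(x,h)\le m_G(x,h)$. Also $n_{\ell+1}\ge8^{-s-1}n_{\ell-s}$. Substituting these bounds into (6) gives
$$\mathbb E\big(F_{\ell+1}(x)-F_\ell(x)\big)^2\lesssim\sum_{s=0}^{\ell}32^se^{-c4^s}\,\frac{m_G(x,h_{\ell-s})}{n_{\ell-s}} .$$

**Summing over rounds.** The initial variance is $F_G(x)(1-F_G(x))/\lceil n_0\rceil\le m_G(x,h_0)/n_0$. Martingale increments are orthogonal and $\sum_s32^se^{-c4^s}<\infty$, so
$$\mathbb E\big(F_L(x)-F_G(x)\big)^2\lesssim\sum_{\ell=0}^L\frac{m_G(x,h_\ell)}{n_\ell}.$$
Taking square roots and integrating over $x$ gives $\mathbb E\,W_1(G_L,G)\lesssim\sum_\ell A_G(h_\ell)/\sqrt{n_\ell}$. Finally, $W_1(\widehat G,G_L)\le\sum_iw_i|y_i-\mu_i|$, which has expectation $O(h_L)$ by (5).

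### A.2 Number of Pulls

Let $N_\ell$ be the number of particles in round $\ell$, so that $N_0\le2n_0$. Since $\sum_{z\in\mathbb Z}(1+z^2)^{-1}\le4$, the number $N_{\ell+1}$ is at most $4n_{\ell+1}$ plus the number of occupied cells in round $\ell$.

Particles with $\xi_i\le2$ have empirical means in $k$ intervals of length at most $5h_\ell$, so they occupy at most $6k$ cells. By (5), the expected number of other particles is at most $\mathbb EN_\ell/8$. Thus $P_\ell=4^\ell\,\mathbb EN_\ell$ satisfies
$$P_{\ell+1}\le4^{\ell+1}(4n_{\ell+1}+6k)+P_\ell/2 .$$
Summing over $\ell$ bounds $\sum_\ell P_\ell$ as claimed. ∎

## Appendix B. Proofs of the Remaining Upper Bounds

### B.1 Proof of Lemma 2 (Summing over Scales)

A *gap* of a finite set is an interval $[a,a')$ between consecutive points. Let $U(S,h)$ be the set of $x$ for which both $[x-h,x]$ and $(x,x+h]$ meet $S$. Every such $x$ lies in a gap of $S$ of length at most $2h$.

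**Part (a).** A gap of length $g$ contributes at most $\sum_{\ell:\,h_\ell\ge g/2}g/h_\ell\le4$ to the sum $\sum_{\ell\ge0}|U(S,h_\ell)|/h_\ell$. This sum is therefore at most $4|S|$. If two points $a<a'$ of $S$ are at a distance in $(h_\lambda/2,h_\lambda]$, then $[a,a')\subseteq U(S,h_\lambda)$. Each $\lambda\in\Lambda(S)$ thus contributes more than $1/2$, which proves (a).

**Part (b): moving the mass to $S$.** Let $\mu\sim G$, let $\mu'$ be a nearest point of $S$, and let $G'$ be the law of $\mu'$. Fix $h\ge h_L$ and define
$$e(x)=\mathbb P\big(\min(\mu,\mu')\le x<\max(\mu,\mu')\big)+\mathbb P\big(|\mu-x|\le h,\ |\mu-\mu'|>h\big).$$
If $\mu$ is within $h$ of $x$ and neither event occurs, then $\mu'$ is within $2h$ of $x$ and on the same side. Hence $m_G(x,h)\le m_{G'}(x,2h)+e(x)$.

By Markov's inequality, $\int e\le\omega+2h\cdot\omega/h=3\omega$. Moreover, $m_G(\cdot,h)$ vanishes outside a set of length at most $3kh$. Cauchy–Schwarz on that set gives
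$$A_G(h)\le A_{G'}(2h)+3\sqrt{kh\omega}. \tag{7}$$
Since $\beta_\ell\ge2^{-(L-\ell)/2}$, the last term of (7) contributes at most
$$3\sqrt{k\omega/h_L}\,\sum_{\ell\le L}2^{-(L-\ell)/4}\lesssim\sqrt{k\omega/h_L}$$
to the sum in the lemma.

**Part (b): level sets.** For $u\in(0,1)$, let $S_u=\{F_{G'}^{-1}(iu):1\le i\le\lfloor1/u\rfloor\}$, where $F_{G'}^{-1}$ is the quantile function. Then $S_u\subseteq S$ and $|S_u|\le\min\{|S|,1/u\}$. Every interval of $G'$-mass greater than $u$ meets $S_u$. Therefore $\{x:m_{G'}(x,2h)>u\}\subseteq U(S_u,2h)$, and
$$A_{G'}(2h)\le\int_0^1|U(S_u,2h)|\,\frac{du}{2\sqrt u}.$$

Each gap of $S_u$ has its length in $(h_\lambda/2,h_\lambda]$ for some $\lambda\in\Lambda(S)$, and it meets $U(S_u,2h_\ell)$ only if $\ell\le\lambda+2$. Its contribution to $\sum_{\ell\in I}|U(S_u,2h_\ell)|/(h_\ell\sqrt{\beta_\ell})$ is thus at most
$$\sum_{\ell\le\lambda+2}2^{\ell-\lambda}\,2^{|\ell-\lambda|/4}=O(1).$$
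It follows that
$$\sum_{\ell\in I}\frac{A_{G'}(2h_\ell)}{h_\ell\sqrt{\beta_\ell}}\lesssim\int_0^1\min\{|S|,1/u\}\,\frac{du}{2\sqrt u}\le2\sqrt{|S|}.\qquad∎$$

### B.2 Proof of Lemma 3 (Pilot Step)

For $\ell=0,\dots,L$, perform the following steps:

1. Add $\nu_\ell=\lceil k\,2^{3(L-\ell)/2}\rceil$ new arms to those retained from the previous round.
2. Pull each arm $t_\ell=\lceil C4^\ell(\log(2k)+L-\ell)\rceil$ times, where $C$ is a large constant.
3. Group the empirical means into cells of width $h_\ell$, and retain one arm from each occupied cell. If more than $4k$ cells are occupied, abort and return $S=\{0\}$.

If no round aborts, return the set $S$ of empirical means of the arms retained in round $L$. For the analysis, we regard all new arms as drawn in advance.

**Cost.** Round $\ell$ involves at most $6k\,2^{3(L-\ell)/2}$ arms. The total number of pulls is therefore of order at most
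$$k4^L\sum_{\ell\le L}2^{-(L-\ell)/2}\big(\log(2k)+L-\ell\big)\lesssim k\log(2k)4^L .$$

**Accuracy.** An empirical mean in round $\ell$ has error exceeding $h_\ell$ with probability at most $2e^{-2t_\ell h_\ell^2}$. For large $C$, a union bound shows that with probability at least $0.99$ this never happens. We work on this event.

In round $\ell$, the empirical means lie in $k$ intervals of length at most $3h_\ell$, so the procedure does not abort. The true mean of each arm is within $3h_\ell$ of that of the arm retained from its cell. Following these replacements up to round $L$, every arm present in round $\ell$ has its mean within $7h_\ell$ of $S$.

Partition the support of $G$ into at most $k$ parts of diameter at most $h_L$, with masses $p_j$. Say that a part is *missed* in round $\ell$ if none of that round's new arms belongs to it. If it is not missed, all its points are within $8h_\ell$ of $S$. Considering the last round, if any, in which each part is not missed gives
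$$\int\operatorname{dist}(\mu,S)\,G(d\mu)\le8h_L+16\sum_{\ell=0}^Lh_\ell\sum_jp_j\mathbf 1\{\text{part } j\text{ is missed in round }\ell\}.$$
We have $\sum_jp_j(1-p_j)^{\nu_\ell}\le k/\nu_\ell\le2^{-3(L-\ell)/2}$. The right-hand side therefore has unconditional expectation $O(h_L)$. By Markov's inequality, it is $O(h_L)$ with probability at least $0.99$. ∎

### B.3 Proof of Theorem 4 (Upper Bound)

Let $K\ge2$ be a large integer constant, and choose $L$ with $\epsilon/(2K)<h_L\le\epsilon/K$. Then $G$ is $(k',h_L)$-covered for $k'=\min\{2Kk,2^L\}\ge k$. We use the schedule (3), with $k'$ in place of $k$, in one of two ways.

**Without the pilot step.** Let $\ell_0=\lceil\log_2k'\rceil$ and $\Lambda=\{\ell_0,\dots,L\}$, so that $\beta_\ell=1$ on $\Lambda$. Apply Lemma 2(b) with $I=\Lambda$ and with $S$ containing one point from each covering interval, so that $\omega\le h_L$. These levels contribute $O(\sqrt{k'})$ to the sum in (4).

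For the remaining levels we use $A_G(h)\le\big(\int G([x-h,x])\,dx\big)^{1/2}\le\sqrt h$. They contribute at most $\sum_{\ell<\ell_0}2^{\ell/2}2^{(\ell_0-\ell)/4}\lesssim\sqrt{k'}$. Hence the expected error is $O(h_L)$, and the expected cost is $O\big(k'4^L(1+\log(2^L/k'))\big)$.

**With the pilot step.** Obtain $S$ from Lemma 3, and run Algorithm 1 on new arms with $\Lambda=\Lambda(S)\cup\{L\}$. By Lemma 2(a), $|\Lambda|\lesssim k'$, so the total expected cost is $O(k'^24^L)$. Conditionally on a successful pilot step, Lemma 2(b) with $I=\{0,\dots,L\}$ shows that the expected error is $O(h_L)$.

We use the option with the smaller cost bound, which is $O(H(k,\epsilon))$. The constants in the error bounds do not depend on $K$. For large $K$, Markov's inequality therefore gives error at most $\epsilon$ with probability at least $0.88$, allowing for failure of the pilot step. Stopping the algorithm at ten times its expected cost bound adds at most $0.1$ to the failure probability. ∎

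### B.4 Proof of Corollary 5 (Gaussian Mixtures)

The lower bound is the standard one for estimating a single Gaussian mean in the unit ball.

**Reducing the dimension.** Run the pilot step with $t_\ell$ multiplied by $d$ and without clipping. In each round, retain a maximal set of arms whose empirical means are pairwise more than $2h_\ell$ apart. When all empirical means are $h_\ell$-accurate in norm, at most $k$ arms are retained, and every arm's mean is within $4h_\ell$ of that of a retained arm.

Take $h_L$ to be a small multiple of $\epsilon$. The argument of Appendix B.2 then gives, with probability at least $0.98$ and at cost $O_k(d/\epsilon^2)$, a set $S$ of at most $k$ points with $\int\operatorname{dist}(\mu,S)\,G(d\mu)\le\epsilon/2$. The projection $G^E$ of $G$ onto $E=\operatorname{span}(S)$ thus satisfies $W_1(G,G^E)\le\epsilon/2$.

**Reducing to one dimension.** We use a projection argument as in Doss et al. (2023). Let $a$ be a small constant multiple of $k^{-5/2}$. For any $2k$ points of $E$, a uniformly random unit vector $v\in E$ satisfies $|\langle v,x-x'\rangle|\ge2a\|x-x'\|$ for all pairs with positive probability. Hence a fixed $a$-net $\mathcal N$ of the unit sphere of $E$, of size $O_k(1)$, contains a vector satisfying these inequalities with $a$ in place of $2a$.

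Projection onto that vector has a $1/a$-Lipschitz inverse on the $2k$ points. Consequently, the $W_1$ distance between two $k$-atomic laws on $E$ is at most $1/a$ times the largest $W_1$ distance between their projections along $\mathcal N$.

For $v\in\mathcal N$, the rewards $(1+\langle v,X\rangle)/2$ satisfy Assumption 1. Theorem 4, amplified by repetition and majority selection, estimates all these projections to within $a\epsilon/4$, with probability at least $0.9$, using $O_k(\epsilon^{-2})$ pulls. Output any $k$-atomic law on $E$ whose projections are within $a\epsilon/4$ of the estimates. The law $G^E$ qualifies, and every qualifying law is within $\epsilon/2$ of it. ∎

## Appendix C. Proof of Theorem 6 (Lower Bound)

For $k\le3$, the claim is $\Omega(\epsilon^{-2})$, which follows by comparing the point masses at $1/2$ and $1/2+3\epsilon$. We assume $k\ge4$ from now on.

### C.1 The Instances

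Let $\gamma=40\epsilon$ and $M=1/(16\gamma)$. Let $q,J\ge1$ be integers with $4qJ\le k$ and $q4^J\le M$. For $1\le i\le q$ and $1\le j\le J$, define
$$b_i=\frac14+\frac{i-1}{4q},\qquad\Delta_j=\frac{4^{-j}}{8q},\qquad\eta_j=\frac{\gamma}{\Delta_j}\le\frac12 .$$
For $\theta\in\{-1,1\}^{q\times J}$, the reservoir $G_\theta$ puts mass $1/(2q)$ on each base $b_i$. It puts mass $p=1/(2qJ)$ on each gadget $(i,j)$, divided among the points $b_i+\Delta_j$, $b_i+2\Delta_j$ and $b_i+3\Delta_j$ in the proportions
$$\frac{1+\theta_{ij}\eta_j}4,\qquad\frac{1-\theta_{ij}\eta_j}2,\qquad\frac{1+\theta_{ij}\eta_j}4 .$$
There are $q(1+3J)\le k$ atoms.

**Reduction to testing signs.** The intervals $[b_i+\Delta_j,b_i+3\Delta_j)$ are disjoint. On each of them the CDF depends only on $\theta_{ij}$, and its two possible versions are at $L^1$ distance $p\gamma$. Decode each sign by choosing the version closer to $F_{\widehat G}$. Every wrong sign contributes at least $p\gamma/2$ to $W_1(\widehat G,G_\theta)$. An error of at most $\epsilon$ therefore means that at most a tenth of the signs are wrong.

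For an algorithm with success probability at least $2/3$, the expected fraction of wrong signs is thus at most $0.4$. Let $P_\theta$ be the law of the transcript, including the algorithm's random seed, and let $\theta^{ij}$ be $\theta$ with sign $(i,j)$ flipped. For uniform $\theta$, that sign is wrong with probability at least $\frac12\big(1-\operatorname{avg}_\theta\mathrm{TV}(P_\theta,P_{\theta^{ij}})\big)$. The inequalities of Pinsker and Jensen now give
$$\operatorname{avg}_\theta\sum_{i,j}\mathrm{KL}(P_\theta\|P_{\theta^{ij}})\ge0.08\,qJ. \tag{8}$$

### C.2 Analysis of a Single Arm

Let $X_1,X_2,\dots$ be i.i.d. Bernoulli$(b)$ with $b\in[1/4,1/2]$, and put $Y_s=(X_s-b)/(b(1-b))$. Then $\mathbb EY_s=0$, $|Y_s|\le4$ and $\mathbb EY_s^2\le6$. The likelihood ratio of mean $b+u$ to mean $b$ after $t$ pulls is
$$R_t(u)=\prod_{s\le t}(1+uY_s).$$
Define
$$\bar R_{j,t}=\frac{R_t(\Delta_j)+2R_t(2\Delta_j)+R_t(3\Delta_j)}4,\qquad D_{j,t}=\frac{R_t(\Delta_j)-2R_t(2\Delta_j)+R_t(3\Delta_j)}4 ,$$
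so that $|D_{j,t}|\le\bar R_{j,t}$.

**Lemma 8.** *For every bounded stopping time $\tau$, which may also depend on randomness independent of $(X_s)$,*
$$\sum_{j=1}^J\frac1{\Delta_j^2}\,\mathbb E\Big[\frac{D_{j,\tau}^2}{\bar R_{j,\tau}}\Big]\lesssim\mathbb E\tau .$$

*Proof.* Let $Q_t=\sum_{s\le t}Y_s$ and $Z_t=t+\max_{s\le t}Q_s^2$. Doob's $L^2$ inequality gives $\mathbb EZ_\tau\le25\,\mathbb E\tau$. Fix $j$, write $\Delta=\Delta_j\le1/32$, and let $\sigma=\min\{t:\Delta^2Z_t>1\}$.

*The event $\tau<\sigma$.* Let $f(u)=\log R_\tau(u)$ for $u\in[0,3\Delta]$. Since $|uY_s|\le1/2$ and $\Delta^2Z_\tau\le1$,
$$|f'(u)|=\Big|Q_\tau-u\sum_{s\le\tau}\frac{Y_s^2}{1+uY_s}\Big|\le|Q_\tau|+32u\tau\lesssim\sqrt{Z_\tau},\qquad|f''(u)|\le64Z_\tau .$$
As $f(0)=0$, it follows that $|f|\lesssim1$. Thus $R_\tau$ is bounded above and below by positive constants on $[0,3\Delta]$, and $|R_\tau''|=R_\tau|f''+(f')^2|\lesssim Z_\tau$. Since $D_{j,\tau}$ is a second difference, $|D_{j,\tau}|\lesssim\Delta^2Z_\tau$. Hence $D_{j,\tau}^2/\bar R_{j,\tau}\lesssim\Delta^4Z_\tau^2$.

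*The event $\tau\ge\sigma$.* Here we use $D_{j,\tau}^2/\bar R_{j,\tau}\le\bar R_{j,\tau}$. Since $|Q_\sigma|\le1/\Delta+4$, we have $R_\sigma(u)\le e^{uQ_\sigma}\le e^4$ for $u\in[0,3\Delta]$. The process $\bar R_{j,t}$ is a martingale, so optional stopping gives
$$\mathbb E[\bar R_{j,\tau}\mathbf 1\{\tau\ge\sigma\}]=\mathbb E[\bar R_{j,\sigma}\mathbf 1\{\tau\ge\sigma\}]\le e^4\,\mathbb P(\Delta^2Z_\tau>1).$$

Combining the two cases, $\mathbb E[D_{j,\tau}^2/\bar R_{j,\tau}]\lesssim\mathbb E\min\{1,\Delta_j^4Z_\tau^2\}$. The $\Delta_j$ decrease geometrically, so for every $Z\ge0$,
$$\sum_j\min\{\Delta_j^{-2},\ \Delta_j^2Z^2\}\le3Z .$$
Taking $Z=Z_\tau$ and then expectations proves the lemma. ∎

### C.3 Analysis of All Arms

Let $T$ be the budget. Arms that are never pulled reveal nothing, so we may suppose that $T$ arms are drawn at the start. Let $\tau_a$ be the final number of pulls of arm $a$. It is a stopping time for that arm's rewards, given the random seed and the complete reward sequences of all other arms.

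Fix $\theta$ and $(i,j)$. Append to the transcript the indicators $\chi_a$ that arm $a$ belongs to gadget $(i,j)$. The algorithm does not see them, and appending them can only increase the divergence.

Let $\bar R_j^a$ and $D_j^a$ be the quantities of Appendix C.2, computed with $b=b_i$ from the $\tau_a$ rewards of arm $a$. Put $\psi_a=D_j^a/\bar R_j^a$. The algorithm's choices cancel in the likelihood ratio of the augmented transcript under $\theta^{ij}$ against $\theta$. This ratio therefore equals $\prod_a\rho_a$, where
$$\rho_a=\Big(\frac{1-\theta_{ij}\eta_j\psi_a}{1+\theta_{ij}\eta_j\psi_a}\Big)^{\chi_a}.$$

Each $\rho_a$ is itself a likelihood ratio, namely for the experiment in which only arm $a$ is drawn from $G_{\theta^{ij}}$. Hence $\mathbb E_\theta\rho_a=1$. Moreover, $\rho_a\in[1/3,3]$ and $|\rho_a-1|\le4\eta_j\chi_a|\psi_a|$. It follows that
$$\mathrm{KL}(P_\theta\|P_{\theta^{ij}})\le\sum_a\mathbb E_\theta[\rho_a-1-\log\rho_a]\lesssim\eta_j^2\sum_a\mathbb E_\theta[\chi_a\psi_a^2].$$

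Let $\mathbb E_{a,i}$ denote expectation when arm $a$ has mean $b_i$ and the other arms are drawn from $G_\theta$. Changing that mean to $b_i+u$ multiplies the law of the transcript by $R_{\tau_a}(u)$. Therefore
$$\mathbb E_\theta[\chi_a\psi_a^2]=p\,\mathbb E_{a,i}\big[(\bar R_j^a+\theta_{ij}\eta_jD_j^a)\psi_a^2\big]\le2p\,\mathbb E_{a,i}\big[(D_j^a)^2/\bar R_j^a\big].$$
Substituting $\eta_j=\gamma/\Delta_j$, we obtain
$$\mathrm{KL}(P_\theta\|P_{\theta^{ij}})\lesssim\frac{p\gamma^2}{\Delta_j^2}\sum_a\mathbb E_{a,i}\Big[\frac{(D_j^a)^2}{\bar R_j^a}\Big]. \tag{9}$$

We now sum over $j$ using Lemma 8, and then over $i$. Each base has mass $1/(2q)$, so $\sum_i\mathbb E_{a,i}\tau_a\le2q\,\mathbb E_\theta\tau_a$. Thus
$$\sum_{i,j}\mathrm{KL}(P_\theta\|P_{\theta^{ij}})\lesssim p\gamma^2\sum_a\sum_i\mathbb E_{a,i}\tau_a\le2qp\gamma^2T=\frac{\gamma^2T}{J}.$$
Together with (8), this gives $T\gtrsim qJ^2/\epsilon^2$.

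**Choice of parameters.** Let $k_0=\min\{k,\lfloor M/4\rfloor\}$. For small $\epsilon_0$ we have $k_0\ge4$ and $\kappa\lesssim k_0\le\kappa$. Take
$$J=\min\big\{\lfloor k_0/4\rfloor,\ \lfloor\log_4(M/k_0)\rfloor\big\},\qquad q=\lfloor k_0/(4J)\rfloor .$$
Both are at least $1$, and they satisfy $4qJ\le k$ and $q4^J\le M$. Moreover, $qJ\ge k_0/8$ and $J\gtrsim\min\{\kappa,\log\frac4{\kappa\epsilon}\}$. Hence $T\gtrsim H(k,\epsilon)$. ∎

## Appendix D. Proof of Theorem 7 (Restricted Allocations)

### D.1 Non-Adaptive Algorithms

We keep the definitions of $\gamma$, $M$, $k_0$, $b_i$, $\Delta_j$ and $\eta_j$ from Appendix C, but now take $q=\lfloor k_0/3\rfloor$ and $J=\lfloor\log_4(M/k_0)\rfloor$. For a fixed $j\le J$, consider reservoirs consisting only of the $q$ gadgets $(i,j)$, each with mass $p=1/q$. These have $3q\le k$ atoms.

The decoding argument of Appendix C.1 shows that the divergences for the $q$ signs sum to at least $0.08q$ on average. The derivation of (9) did not require the bases to carry mass, so it applies here too. Hence, for every $j\le J$,
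$$q\lesssim\frac{\gamma^2}{q}\sum_{i}\sum_a\frac1{\Delta_j^2}\,\mathbb E_{a,i}\Big[\frac{(D_j^a)^2}{\bar R_j^a}\Big].$$

For a non-adaptive algorithm, these expectations depend only on $b_i$, $\Delta_j$ and the law of $\tau_a$, and that law does not depend on the reservoir. We may therefore sum over $j$ and apply Lemma 8, which gives $qJ\lesssim\gamma^2T$. Since $q\gtrsim\kappa$ and $J\gtrsim\log\frac4{\kappa\epsilon}$, part (a) follows.

### D.2 Equal Allocation

First consider the two reservoirs on $\{0,1\}$ that give weight $\frac12\pm2\epsilon$ to the atom $1$. They are at distance $4\epsilon$, and each arm contributes $O(\epsilon^2)$ to their KL divergence. Hence $n\gtrsim\epsilon^{-2}$.

Next we use a standard moment-matching pair. Let $r=2k-1$ and $\Delta=3\epsilon$. For $0\le i\le r$, place mass $2^{1-r}\binom ri$ at $\frac12+i\Delta$. The even indices form a reservoir $G^0$, and the odd indices form a reservoir $G^1$. Each has $k$ atoms, their moments of order less than $r$ agree, and $W_1(G^0,G^1)\ge\Delta>2\epsilon$.

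Let $f_0$ and $f_1$ be the densities of one arm's $t$ rewards under these reservoirs, relative to $t$ fair tosses. Writing the rewards as signs $\zeta_s\in\{-1,1\}$, an arm with mean $\frac12+u$ has density $\prod_{s\le t}(1+2u\zeta_s)$. If $t\Delta^2\le1$, orthogonality of the monomials in $\zeta$ under fair tosses gives
$$\mathbb E(f_0-f_1)^2\le\sum_{s\ge r}\binom ts(2r\Delta)^{2s}\le e^{4r^2}(t\Delta^2)^r .$$

The atom of $G^0$ at $1/2$ ensures that $f_0\ge2^{1-r}$. The $\chi^2$ divergence per arm, and hence the KL divergence per arm, is therefore $O_k((t\Delta^2)^r)$. Distinguishing the two reservoirs thus requires either $t\Delta^2>1$ or $n(t\Delta^2)^r\gtrsim_k1$. In both cases $t\gtrsim_k\epsilon^{-2}n^{-1/r}$, and so
$$nt\gtrsim_k\epsilon^{-2}n^{1-1/r}\gtrsim\epsilon^{-4+2/r}.\qquad∎$$
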